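# How Much Inflation Does HySST Need? A Sharp Threshold for Motion Plans with Transversal Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the inflation used by the hybrid motion planner HySST can be reduced. The published guarantee requires $\delta_f>\delta_{BN}+2\delta_s$, where $\delta_f$ is the inflation, $\delta_{BN}$ the selection radius, and $\delta_s$ the pruning radius. We consider Lipschitz problems in $\mathbb R^n$, $n\ge2$, with one initial state, hypersurface jump sets, and a regular motion plan. Such a plan has finitely many constant-input steps, transversal impacts, safety margins, and compatible resets. For sufficiently small parameters, we show that the exact threshold is $\delta_f=\delta_s$. If $\delta_f\ge\delta_s$, HySST almost surely matches the cost of the plan up to $O(\delta_f+\delta_{BN})$. If $\delta_f\le\theta\delta_s$ for a fixed $\theta<1$, and the maximum propagation time is large enough, its worst-case probability of never reaching a fixed accuracy has order $\min\{1,\delta_s/\delta_{BN}^{n-1}\}$. The lower bound comes from a system with smooth flow and jump maps on which HySST remains suboptimal by any prescribed factor. The results are also illustrated in an actuated bouncing ball system.

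## I. Introduction

A motion planner searches for inputs that take a system safely from its initial state to a goal. The rapidly-exploring random tree (RRT) algorithm [1] does so by forward simulation, and it is probabilistically complete under Lipschitz and clearance conditions [2]. Its plans need not approach the optimal cost [3]. The stable sparse RRT (SST) algorithm [4] addresses this by extending inexpensive vertices and keeping one active vertex for each *witness* point.

For hybrid systems, Wang and Sanfelice introduced HyRRT [5] and then HySST [6]. A plan with impacts touches the boundaries of the flow and jump sets, so it has no clearance in the usual sense. Their guarantees therefore concern a system in which both sets are inflated by $\delta_f$, and the one for HySST assumes
$$\delta_{BN}+2\delta_s<\delta_f. \tag{1}$$
A plan for the inflated system may penetrate a wall or rebound before reaching it. It is thus desirable to take $\delta_f$ as small as possible, ideally zero.

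The effects of pruning have been studied for continuous-time systems. Paden and Frazzoli [7] give pruning conditions that ensure resolution completeness. Closest to this paper, Moncton and Frew [8] show that cheaper vertices can permanently exclude trajectories near the optimal one from an SST tree. They argue that near-optimality survives, since under dynamic clearance the cheaper vertex can continue in place of the discarded one. At an impact, such a substitution is unavailable. A vertex just before the impact is cheaper than the vertex at the impact, but it cannot jump.

We quantify this obstruction. The results hold for small parameters, problems satisfying Assumption 1, and plans that are regular in the sense of Definition 1.

1. Condition (1) can be replaced by $\delta_f\ge\delta_s$ (Theorem 2). It cannot be replaced by $\delta_f\ge\theta\delta_s$ for any $\theta<1$ (Theorem 1).
2. For $\delta_f\le\theta\delta_s$ and a long enough maximum propagation time, the worst-case probability of permanent suboptimality has order $\min\{1,\delta_s/\delta_{BN}^{n-1}\}$.

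In particular, shrinking the two radii in proportion does not make up for the absence of inflation. The worst-case failure probability vanishes only if $\delta_s=o(\delta_{BN}^{n-1})$. We are not aware of an earlier lower bound on the inflation needed by HySST.

Section II fixes notation, and Section III states the problem and two examples. Section IV specifies the algorithm. Section V proves the lower and upper bounds, and Section VI applies them to the examples.

## II. Notation and Preliminaries

### A. Notation

The closed Euclidean unit ball is $\mathbb B$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The interior and boundary of a set $S$ are $\operatorname{int}S$ and $\partial S$. We write $a\wedge a'$ for $\min\{a,a'\}$. Outside the main statements, we abbreviate
$$r=\delta_s>0,\qquad b=\delta_{BN}>0,\qquad \delta=\delta_f\ge0 .$$
The letters $A$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $r$, $b$, or $\delta$.

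### B. Preliminaries

A hybrid system [9] is given by
$$\mathcal H:\quad \dot x=f(x,u)\ \ \text{for }(x,u)\in C,\qquad x^+=g(x,u)\ \ \text{for }(x,u)\in D,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Its solutions are parameterized by the flow time $t$ and the number of jumps $j$.

We work with product sets $C=C'\times U_C$ and $D=D'\times U_D$. The *$\delta$-inflation* of $\mathcal H$ [5] keeps $f$ and $g$ and adds $\delta\mathbb B$ to each of the four factors. We write $C'_\delta$, $D'_\delta$, and $D_\delta$ for the inflations of $C'$, $D'$, and $D$. The case $\delta=0$ is the original system.

## III. Problem Statement

A *motion plan* is a solution that starts in $X_0$, avoids the unsafe set $X_u$, and ends in $X_f$. We impose the following conditions on the data.

**Assumption 1.**

1. The dimension is $n\ge2$, $X_0=\{x_0\}$, and $X_u$ is a set of states.
2. The sets $C'$, $U_C$, and $U_D$ are nonempty, compact, and equal to the closures of their interiors.
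3. The set $D'$ has positive area and is a finite union of compact subsets of $C^2$ hypersurfaces.
4. The maps $f$ and $g$ are locally Lipschitz on $\mathbb R^n\times\mathbb R^m$.
5. The cost $c(\phi)$ is the integral of $L_C(\phi)$ along flows plus the sum of $L_D(\phi)$ over jumps, where $L_C,L_D\ge1$ are locally Lipschitz.

Taking $L_C=L_D=1$ gives the hybrid time $t+j$. This cost and a single initial state are also used in the examples of [6].

**Problem 1.** Run HySST indefinitely on the $\delta_f$-inflation. Let $F(a)$ be the probability that its tree never contains a motion plan of cost less than $a$. Determine how $F(a)$ depends on $\delta_s$, $\delta_{BN}$, and $\delta_f$ when the original system has a plan of cost less than $a$.

**Example 1** (Actuated bouncing ball, after [6]). The state consists of height and velocity. Let
$$f(x,u)=(x_2,-9.81),\qquad g(x,u)=(x_1,-0.8x_2+u),$$
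with $C'=[0,20]\times[-20,20]$, $D'=\{0\}\times[-20,0]$, and $U_C=U_D=[0,5]$. The initial state is $(15,0)$, $X_f=(10,0)+\mathbb B$, $X_u=\emptyset$, and the cost is hybrid time.

**Example 2** (A shortcut through one impact). Fix $n\ge2$, an integer $M\ge4$, and $\lambda\in(0,1]$. Call the last coordinate of the state its *height*. For $0\le j\le M$, let $Y_j$ be the closed $(n-1)$-dimensional disk of radius $2$ at height zero centered at $y_j=10je_1$. Put
$$q=y_{M-1},\quad w=q+e_n,\quad D'=\bigcup_{j=0}^M Y_j,\quad C'=Y_{M-1}+[0,3]e_n,\quad f\equiv-e_n .$$

Let $E=\{\pm e_1,\dots,\pm e_{n-1}\}$. The input set $U_C=U_D\subset\mathbb R$ consists of the following closed intervals, at mutual distance at least one:

- an interval $I_*$ of length $\lambda$;
- an interval $I_0$ of length one;
- an interval $I_{y,e}=[m_{y,e},m_{y,e}+1]$ for each $(y,e)\in\{y_0,q\}\times E$.

The jump map is
$$g(x,u)=\begin{cases}
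w & x\in Y_0,\ u\in I_*,\\
y_1 & x\in Y_0,\ u\notin I_*,\\
y_{j+1} & x\in Y_j,\ 1\le j<M,\\
y+(u-m_{y,e})^2e & x\in Y_M,\ u\in I_{y,e},\\
w & x\in Y_M,\ u\in I_*\cup I_0 .
\end{cases}$$
Use the same formulas on the closed $1/4$-neighborhoods of the disks and intervals. Then $g$ is polynomial on each of finitely many disjoint compact sets, so it has a smooth extension. Finally, let $x_0=y_0$, $X_f=y_M+\mathbb B$, $X_u=\emptyset$, and let the cost be hybrid time.

The optimal plan jumps to $w$, flows to $q$, and jumps to $y_M$. Its cost is $3$. Every plan whose first jump goes to $y_1$ costs at least $M$.

## IV. The HySST Algorithm

A vertex carries a state and the cost of its path from the root. Each witness has one representative vertex, and the representatives are the *active* vertices. On the $\delta$-inflation, HySST performs the following steps.

**Step 1.** Create the root at $x_0$ with cost zero. Make $x_0$ a witness, represented by the root.

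**Step 2.** Set $K=C'_\delta$ with probability $p_n\in(0,1)$, and $K=D'_\delta$ otherwise. Draw $x_{rand}$ uniformly from $K$, using area if $K=D'$.

**Step 3.** Among the active vertices in $K$, select the cheapest one within distance $b$ of $x_{rand}$. If there is none that close, select the nearest one. If $K$ contains no active vertex, return to Step 2.

**Step 4.** Flow if the selected state lies only in $C'_\delta$, and jump if it lies only in $D'_\delta$. Toss a fair coin if it lies in both. Draw the input uniformly from the corresponding inflated input set. A flow holds this input for a duration uniform on $[0,T_m]$, stopping earlier if it would leave $C'_\delta$. If the edge meets $X_u$, return to Step 2. Otherwise, call its endpoint, with its accumulated cost, a *candidate*.

**Step 5.** If the candidate is farther than $r$ from every witness, it becomes a new witness and its own representative. Otherwise, it is assigned to the nearest witness. It replaces that witness's representative if it is strictly cheaper, and it is discarded if not. Ancestors of active vertices stay in the tree. Return to Step 2.

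Ties are broken by a fixed rule. The root counts as the candidate of iteration zero.

**Remark 1.** This is the algorithm of [6] with its tunable sets chosen as $X_c=C'_\delta$ and $X_d=D'_\delta$. The coin and the stopping rule settle details left open there. As in [6], an edge is either a flow or a jump. Planners that append a jump to a colliding flow in the same iteration, as described for cHyRRT in [10], are not covered here.

## V. Failure Probability Analysis

### A. Two Basic Lemmas

The first lemma records the properties behind the analysis of SST; see [4, Lemmas 27 and 28].

**Lemma 1.** Once a candidate has been processed, the representative of its witness is always within $2r$ of it and costs no more. If an active vertex $v\in K$ is within $b$ of $x_{rand}$, then the selected vertex is within $2b$ of $v$ and costs no more than $v$.

*Proof.* All candidates of a witness lie within $r$ of it, and the cost of its representative never increases. The second claim follows from Step 3. ∎

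The second lemma compares two competing events.

**Lemma 2.** Let $\sigma$ be a stopping time, and let $\mathcal A_k,\mathcal B_k$ be events determined by the first $k$ iterations. Let $R$ be the first $k>\sigma$ at which either occurs. Suppose that, whenever $\sigma<k\le R$, their probabilities given the past are at least $\alpha>0$ and at most $\beta$, respectively. Then, given the run up to a finite $\sigma$,
$$\mathbb E[R-\sigma]\le\frac1\alpha,\qquad \Pr(\mathcal A_R)\ge\frac{\alpha}{\alpha+\beta}.$$

*Proof.* Let $\mu=\mathbb E[R-\sigma]=\sum_k\Pr(\sigma<k\le R)$. Summing over $k$ gives $\Pr(\mathcal A_R)\ge\alpha\mu$, so $\mu\le1/\alpha$ and $R$ is almost surely finite. Likewise, $1-\Pr(\mathcal A_R)\le\beta\mu\le(\beta/\alpha)\Pr(\mathcal A_R)$. ∎

### B. The Lower Bound

In Example 2, HySST usually finds the expensive plan first. Jumps from $y_M$ then surround the root and $q$ with vertices, so that both are rarely selected. Persistent effects of early growth also underlie the suboptimality of RRT [3]. Here they create a competition once the shortcut is discovered. A cheap impact vertex is selected with probability $O((r+b)^{n-1})$ per iteration, while a vertex that prunes it forever arrives with probability of order $r$.

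Fix $T_m\ge1$ and $\theta\in[0,1)$. Assume
$$\delta\le\theta r,\qquad \rho:=r+b\le\frac1{24\sqrt n}.$$
In this subsection, $A$ and $\kappa$ depend only on $n$, $M$, $p_n$, and $T_m$. In particular, they do not depend on $\lambda$ or $\theta$.

Let $\Lambda=\{q+ze_n:-\delta\le z\le1\}$. A *shortcut* is a jump from the root to $w$, and $N_*$ is the first iteration at which one occurs. A vertex or candidate is *cheap* if its path consists of a shortcut followed only by flows. At height $z$, its cost is $2-z$. A *crossing* is a jump from a cheap vertex. Until the first crossing, every plan in the tree costs at least $M$.

Put $s_j=4^{-j}$, and let $J$ be the largest index with $s_J\ge24\sqrt n\,\rho$. For $0\le j\le J$, let $N_j$ be the first iteration by which a candidate has appeared on each segment
$$\{y+te:\ s_i/4\le t\le s_i\},\qquad y\in\{y_0,q\},\quad e\in E,\quad 0\le i\le j.$$
Let $N_{J+1}\ge N_J$ be the first iteration by which one has also appeared on $\{q+te_n:s_J/4\le t\le s_J\}$.

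For the analysis, stop the run at the first crossing. Also stop it at $N_*$ if $N_*\le N_{J+1}$. Lemmas 3–5 concern the run before it is stopped.

When $\theta$ is close to one, the position of the witness just above $q$ matters. Define
$$(\theta',\pi_\theta)=\begin{cases}(1/2,\ 1)&\theta<1/2,\\ \big((1+\theta)/2,\ (1-\theta)/2\big)&\theta\ge1/2.\end{cases} \tag{2}$$
The first candidate on $\Lambda$ with height in $(r,3r]$ comes from a flow starting at a height in $(3r,1]$. Given the past, its parent, and the fact that it falls in this interval, its height is uniform on $(r,3r]$. We may therefore draw this height $Z$ in advance, independently, without changing the law of the run.

If $\theta\ge1/2$, we condition on $Z\in(2\theta'r,2r]$, which has probability $\pi_\theta$. This affects none of the per-iteration bounds below, because none of the events being bounded depends on where in $(r,3r]$ a candidate falls.

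**Lemma 3.**

1. The points $y_0,\dots,y_M$ and $w$ become witnesses when first generated. Except for $q$, each is always represented by a vertex located at that point.
2. Every vertex outside $\Lambda$ lies in $D'$, is a witness, and remains active.
3. Every candidate on $\Lambda$ of height less than $\theta'r$ is assigned to $q$.

*Proof.* Until $y_M$ is generated, the only candidates are disk centers and points at most $\delta$ below $q$. The latter are discarded. Hence $y_j$ becomes a witness with cost $j$. Since no crossing has occurred, no later candidate at a center other than $q$ is cheaper. In particular, every jump from $y_M$ produces a candidate of cost $M+1$.

When $w$ is first generated, no witness has positive height, so $w$ becomes a witness. A candidate just below $w$ descends from a vertex at $w$ and costs more than that vertex. It therefore cannot replace the representative of $w$.

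Since $q$ is a witness and $\delta<r$, all other witnesses on $\Lambda$ have height greater than $r$. Item 2, and with it the rest of item 1, now follows by induction over the iterations.

- A jump from $y_M$ to height zero either creates a witness or is assigned to a witness of height zero. In the latter case, the representative costs at most $M+1$, so the candidate is discarded.
- A flow from a vertex outside $\Lambda$ ends at most $\delta$ below that vertex. This vertex is its nearest witness, so the candidate is discarded.
- A candidate on $\Lambda$ is closer to $q$ than to any witness outside $\Lambda$. It therefore displaces no vertex outside $\Lambda$.

For item 3, it suffices to show that all witnesses above $q$ have height greater than $2\theta'r$. This is already known if $\theta'=1/2$. Otherwise, before $q+Ze_n$ is generated, they all have height greater than $3r$. Thus $q+Ze_n$ becomes a witness when it is generated. Since $Z\le2r$, no witness can later be created between it and $q$. ∎

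Next, we bound the probability of selecting a surrounded vertex.

**Lemma 4.** For $j\le J$, each iteration after $N_j$ selects the root with conditional probability at most $As_j^{n-1}$. Each iteration after $N_{J+1}$ selects a vertex in $q+r\mathbb B$ with conditional probability at most $As_J^{n-1}$.

*Proof.* Take $(y,s)=(y_0,s_j)$ in the first case and $(y,s)=(q,s_J)$ in the second. Write the vertex in question as $v=y+a$ with $|a|\le r$, and write $x_{rand}=y+\xi$. We show that $v$ is not selected if $|\xi|>16\sqrt n\,s$.

Choose a signed basis vector $e$ with $\langle\xi,e\rangle\ge|\xi|/\sqrt n>\delta$. If $K=D'_\delta$, then $e\in E$. If $K=C'_\delta$, then $e\in E\cup\{e_n\}$, and only $y=q$ needs consideration because the root is not in $K$.

By Lemma 1, there is an active vertex $v'=y+te+a'$ with $s/4\le t\le s$ and $|a'|\le2r$. By Lemma 3, it lies in $K$. Using $r\le s/(24\sqrt n)$, we obtain
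$$\begin{aligned}
|x_{rand}-v|^2-|x_{rand}-v'|^2
&\ge2|\xi|\Big(\frac{s}{4\sqrt n}-3r\Big)-4s^2\\
&\ge\frac{|\xi|s}{4\sqrt n}-4s^2>0 .
\end{aligned}$$
So $v$ is not the nearest active vertex in $K$. It is also farther than $b$ from $x_{rand}$, and hence it is not selected.

The event $|\xi|\le16\sqrt n\,s$ has probability at most $As^{n-1}$ for $K=D'_\delta$, and at most $As^n$ for $K=C'_\delta$. ∎

The next lemma shows that the surrounding vertices usually arrive before the shortcut does.

**Lemma 5.** Once $w$ has been generated, each iteration selects it with conditional probability at least $\kappa$. Moreover,
$$\Pr(N_*\le N_{J+1})\le A_0(\lambda+2\delta),$$
where $A_0$ depends only on $n$, $M$, $p_n$, and $T_m$.

*Proof.* Suppose $x_{rand}$ has height $z\in[2,3]$ and horizontal distance at most one from $q$. No vertex is within $b$ of it. Its squared distance to $w$ is at most $1+(z-1)^2<z^2$. All other active vertices are lower on $\Lambda$ or have height zero, so $w$ is selected. This proves the first claim.

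Until $y_M$ is generated, a sample in $Y_j+\delta\mathbb B$ selects $y_j$ if that vertex exists. The next center is then produced with probability at least $1/2$. Thus the expected time until $y_M$ appears or a shortcut occurs is at most $A$.

Afterwards, every sample in $Y_M+\delta\mathbb B$ selects $y_M$. The inputs in $I_{y,e}$ with $(u-m_{y,e})^2\in[s_i/4,s_i]$ form an interval of length $\sqrt{s_i}/2$. Each segment in the definition of $N_j$ is therefore hit with probability at least $\kappa\sqrt{s_i}$ per iteration. Summing the expected waiting times gives
$$\mathbb E[N_j\wedge N_*]\le As_j^{-1/2},\qquad j\le J.$$

Similarly, $w$ is generated with probability at least $\kappa$ per iteration. By the first claim, the vertical segment in the definition of $N_{J+1}$ is then hit with probability at least $\kappa s_J$ per iteration. Hence $\mathbb E[N_{J+1}\wedge N_*]\le A/s_J$.

By Lemma 4, the expected number of selections of the root up to $N_{J+1}\wedge N_*$ is at most
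$$\begin{aligned}
&\mathbb E[N_0\wedge N_*]+A\sum_{j=0}^{J}s_j^{n-1}\,\mathbb E[N_{j+1}\wedge N_*]\\
&\qquad\le A+A\sum_{j<J}s_j^{n-3/2}+As_J^{n-2}\le A_0,
\end{aligned}$$
since $n\ge2$. Each selection produces a shortcut with probability at most $\lambda+2\delta$. ∎

We can now state the lower bound.

**Theorem 1.** Fix $n\ge2$, $M\ge4$, $p_n\in(0,1)$, $T_m\ge1$, and $\eta\in(0,1)$. There exist $\lambda,\bar\rho>0$ for which Example 2, whose optimal cost is $3$, has the following property. For each $\theta\in[0,1)$, there is $A_\theta$ such that
$$F(M)\ \ge\ (1-\eta)\,\pi_\theta\,\frac{\delta_s}{\delta_s+A_\theta(\delta_s+\delta_{BN})^{n-1}}$$
whenever $\delta_s+\delta_{BN}\le\bar\rho$ and $0\le\delta_f\le\theta\delta_s$. Here $\pi_\theta>0$ is given by (2).

*Proof.* Take $\lambda=1\wedge\frac{\eta}{2A_0}$ and $\bar\rho=\frac1{24\sqrt n}\wedge\frac{\eta}{4A_0}$. By Lemma 5, $N_*>N_{J+1}$ with probability at least $1-\eta$. Work on this event. If $N_*=\infty$, there is no crossing.

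Otherwise, from iteration $N_*$ on, the representative of $w$ is cheap. Let $\mathcal A_k$ be the event that iteration $k$ produces a cheap candidate with height in $(\theta r,\theta'r)$. Let $\mathcal B_k$ be the event of a crossing. By Lemmas 5 and 4, respectively,
$$\Pr(\mathcal A_k\mid\text{past})\ge\kappa(\theta'-\theta)r,\qquad
\Pr(\mathcal B_k\mid\text{past})\le A\rho^{n-1}.$$
The second bound uses $s_J<96\sqrt n\,\rho$ and the fact that a cheap vertex can jump only within distance $\delta$ of $q$. By Lemma 2, some $\mathcal A_k$ occurs before any crossing with probability at least $r/(r+A_\theta\rho^{n-1})$.

By Lemma 3, the candidate of that iteration is assigned to $q$. From then on, the representative of $q$ costs less than $2-\theta r$. Every cheap candidate in $D'_\delta$ is also assigned to $q$, and it costs at least $2-\delta\ge2-\theta r$. No such vertex is ever active again, so no crossing ever occurs.

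Removing the conditioning on $Z$ contributes the factor $\pi_\theta$. ∎

**Remark 2.** The construction uses consecutive jumps and the nearest-vertex rule in Step 3, both of which belong to the framework of [6]. Its cost is not a coordinate of the state.

### C. The Matching Upper Bound

A point of $\partial C'$ is *smooth* if, near it, $C'$ is one closed side of a $C^2$ hypersurface. Near such a point, let $h$ be the signed distance to $\partial C'$, positive inside $C'$. This function is $C^1$ and $1$-Lipschitz.

**Definition 1** (Regular plan). Consider a motion plan for the original system with $N$ steps, each a single jump or a constant-input flow of positive duration. For $0\le i<N$, step $i$ goes from $x_i$ to $x_{i+1}$ with input $u_i$. Put $K_i=D'_\delta$ if it is a jump and $K_i=C'_\delta$ if it is a flow. The plan is *regular* if the following hold.

- **(R1)** It has positive distance from $X_u$, and $x_N\in\operatorname{int}X_f$.
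- **(R2)** Each flow lies in $\operatorname{int}C'$, with two possible exceptions. It may start at a smooth boundary point with $\nabla h(x_i)\cdot f(x_i,u_i)>0$. It may end on $\partial C'$ if the next step is a jump.
- **(R3)** If step $i$ is a jump, then $D'$ is a $C^2$ hypersurface near $x_i$. If also $x_i\in C'$, then $x_i$ is a smooth boundary point, $D'=\partial C'$ near $x_i$, and $\nabla h(x_i)\cdot f(x_i,u)<0$ for all $u\in U_C$. We call such an index $i$ an *impact*.
- **(R4)** Each $x_i$, $i<N$, has a neighborhood $O_i$ with $g(D_\delta)\cap O_i\subset K_i$ for all small $\delta\ge0$.

Condition (R4) says that a jump landing near $x_i$ lands where the next step can begin.

Fix a regular plan $\phi^*$. Subdivide its flows so that each lasts at most $T_m/2$; this preserves regularity. Let $c_i$ be its cost up to $x_i$, and put $K_N=\mathbb R^n$. The *level* of a vertex or candidate with state $x$ and cost $c$ is
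$$\ell_i=\max\{|x-x_i|,\ c-c_i\}.$$

Below, "near $x_i$" refers to a small fixed neighborhood, which contains the root only if $x_i=x_0$. Every other vertex is the endpoint of a flow or of a jump. Hence, for small $\delta$, (R3) and (R4) give two facts.

- If $i$ is not an impact, every vertex near $x_i$ lies in $K_i$.
- If $i$ is an impact, then $C'_\delta=\{h\ge-\delta\}$ and $D'_\delta=\{|h|\le\delta\}$ near $x_i$, and every vertex there lies in $C'_\delta$.

We also need two sampling bounds. Let $i<N$, and let $K=K_i$ or, at an impact, $K=C'_\delta$. For $x\in K$ near $x_i$ and small $b$,
$$\Pr(\text{Step 2 picks }K\text{ and }|x_{rand}-x|\le b)\ge
\begin{cases}\kappa b^n&\text{always},\\ \kappa b^{n-1}&\text{if }K=D'_\delta,\ \delta\le b/4.\end{cases} \tag{3}$$
For the second bound, $D'_\delta$ has volume at most $A\delta$. Its intersection with $x+b\mathbb B$ contains the $\delta$-neighborhood of a surface patch of radius $b/2$, whose volume is at least $\kappa\delta b^{n-1}$. For $\delta=0$, use areas. In the remaining cases, $K$ has bounded volume and $K\cap(x+b\mathbb B)$ contains a ball of radius $\kappa b$.

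The next lemma lets us follow the plan through successive neighborhoods, as in [2], [4].

**Lemma 6.** There exist $L\ge1$ and $\bar\zeta>0$ such that, for each $\zeta\in(0,\bar\zeta]$, some $p>0$ has the following property. Suppose $\delta\le\zeta$, $i<N$, and the selected vertex $v$ has $\ell_i\le\zeta$.

1. If $v\in K_i$, then with probability at least $p$ it produces a candidate in $K_{i+1}$ with $\ell_{i+1}\le L\zeta$.
2. If $i$ is an impact, then with probability at least $p$ it produces a candidate with $h=-\delta$ and $\ell_i\le L\zeta$.

*Proof.* By Assumption 1, the required type of edge and an input within $\zeta$ of $u_i$ are drawn with probability bounded below independently of $\delta$. For a jump, item 1 follows from Lipschitz continuity and (R4).

Consider a flow of duration $\tau_i$. By Grönwall's inequality, the solution from $v$ and its running cost stay within $O(\zeta)$ of the reference ones on an interval slightly longer than $[0,\tau_i]$. Fix a small $t_0>0$ independent of $\zeta$. On $[t_0,\tau_i-t_0]$, the solution lies in $\operatorname{int}C'$. On $[0,t_0]$, either it lies in $\operatorname{int}C'$ or $h$ increases along it, by (R2). It therefore stays in $C'_\delta$ up to time $\tau_i-t_0$.

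If $x_{i+1}\in\operatorname{int}C'$, every duration within $\zeta$ of $\tau_i$ gives the required candidate. Otherwise, $i+1$ is an impact. By (R3), $h$ then decreases at a rate bounded away from zero near time $\tau_i$. The flow stops at $h=-\delta$ at time $\tau_i+O(\zeta)$, so every duration in $[3T_m/4,T_m]$ works.

The last argument, with $\tau_i=0$ and any flow input, proves item 2. All these edges are safe by (R1). ∎

**Theorem 2.** Suppose Assumption 1 holds, and let $\phi^*$ be a regular plan. Fix $p_n\in(0,1)$ and $T_m>0$. There exist $\gamma,\bar\varepsilon>0$ such that the following hold whenever
$$\gamma\max\{\delta_s,\delta_{BN},\delta_f\}\le\varepsilon\le\bar\varepsilon .$$

1. If $\delta_f\ge\delta_s$, then $F(c(\phi^*)+\varepsilon)=0$.
2. If $0\le\delta_f<\delta_s$ and $T_m\ge c(\phi^*)+2$, then
$$F(c(\phi^*)+\varepsilon)\le A_\varepsilon\,\frac{\delta_s}{\delta_{BN}^{\,n-1}},$$
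where $A_\varepsilon$ does not depend on $\delta_s$, $\delta_{BN}$, or $\delta_f$.

*Proof.* We advance along the plan one step at a time. Only impacts can stop this progress. For item 1, we find a witness whose representative can always jump. For item 2, we show that an impact vertex usually arrives, and is used, before a vertex that would prune it.

Set $\varepsilon_i=\varepsilon(4L)^{2(i-N)}$ and $\gamma=8(4L)^{2N}$, so that $r,b,\delta\le\varepsilon_0/8$. Take $\bar\varepsilon\le1$ small enough for all the local statements to apply. Constants may now depend on $\varepsilon$.

Call a candidate *good for $i$* if it lies in $K_i$ and has $\ell_i\le\varepsilon_i/4$. Let $T_i$ be the first iteration producing one, so $T_0=0$. If $T_N<\infty$, then Lemma 1 and (R1) give an active vertex in $X_f$ of cost less than $c(\phi^*)+\varepsilon$. It suffices to bound $\Pr(T_N=\infty)$.

*Steps other than impacts.* After $T_i$, there is always an active vertex with $\ell_i\le\varepsilon_i/4+2r$. If $i$ is not an impact, it lies in $K_i$. By (3) and Lemmas 1 and 6, each later iteration produces a candidate good for $i+1$ with conditional probability at least $\kappa b^n$.

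*Proof of item 1.* Let $i$ be an impact with $T_i<\infty$. The active vertex just described lies in $C'_\delta$. By (3), Lemma 1, and item 2 of Lemma 6, a candidate with $h=-\delta$ and $\ell_i\le L\varepsilon_i$ is almost surely produced. From then on, the representative of its witness satisfies
$$-\delta\le h\le-\delta+2r\le\delta,$$
so it always lies in $D'_\delta$. Each later iteration thus selects a vertex in $D'_\delta$ with $\ell_i\le4L\varepsilon_i$ with probability at least $\kappa b^n$. Since $4L^2\varepsilon_i=\varepsilon_{i+1}/4$, Lemma 6 gives $T_{i+1}<\infty$ almost surely. Item 1 follows by induction.

*Proof of item 2.* The claim is trivial if $r>b/4$, so assume $\delta<r\le b/4$. We construct stopping times $S_i$ with
$$\mathbb E S_i\le Ab^{-n},\qquad \Pr(T_i>S_i)\le Arb^{1-n}. \tag{4}$$
Take $S_0=0$. Suppose $i$ is not an impact. If $T_i\le S_i$, let $S_{i+1}$ be the first iteration after $S_i$ that produces a candidate good for $i+1$. Otherwise, let $S_{i+1}=S_i$. This preserves (4).

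Now let $i$ be an impact. Call a candidate a *near miss* if
$$|x-x_i|\le\varepsilon_i\quad\text{and}\quad\delta<h(x)\le\delta+2r .$$
The construction of $S_{i+1}$ has four parts.

*(a) Near misses are rare.* By (R4), they come only from flows. By (R3), there is $\nu>0$ with $\nabla h\cdot f\le-\nu$ near $x_i$ for all inflated inputs. If the flow producing a near miss is continued, it stops at $h=-\delta$ within a further time $4r/\nu$. The continuation is safe, and it raises $\ell_i$ by at most $Hr$ for a constant $H$.

Fix the parent and the input, and let $\tau$ be the time at which this flow stops. All durations producing near misses lie in $[\tau-4r/\nu,\tau]$. Hence
$$\Pr(\text{near miss at iteration }k\mid\text{past})\le Ar. \tag{5}$$

*(b) Impacts usually precede near misses of lower level.* For $a\in[\varepsilon_i/4,\varepsilon_i/2]$, let $\sigma_a$ be the first iteration producing a candidate in $D'_\delta$ with $\ell_i\le a$. Note that $\sigma_a\le T_i$.

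Suppose a parent and an input can produce a near miss with $\ell_i\le a-Hr$. The stopping point of that flow then has $\ell_i\le a$, so it costs at most $c(\phi^*)+1$. Since $L_C\ge1$, we have $\tau\le c(\phi^*)+1\le T_m-1$. Thus every duration in $[T_m-1,T_m]$ produces the stopping point.

Consequently, on $\{k\le\sigma_a\}$, the conditional probability of such a near miss at iteration $k$ is at most $4r/\nu$ times that of $\{\sigma_a=k\}$. Summing over $k$ gives
$$\Pr(\text{a near miss with }\ell_i\le a-Hr\text{ precedes }\sigma_a)\le4r/\nu. \tag{6}$$

*(c) Choice of $a$.* By (5) and (4), the expected number of near misses up to $S_i$ is at most $Arb^{-n}$. A given near miss satisfies $a-Hr<\ell_i\le a+2r$ only for $a$ in an interval of length $(H+2)r$. The time $S_i$ does not depend on $a$. Averaging over $[\varepsilon_i/4,\varepsilon_i/2]$ therefore gives a deterministic $a$ such that
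$$\Pr(\text{a near miss up to }S_i\text{ has }a-Hr<\ell_i\le a+2r)\le Ar^2b^{-n}\le Arb^{1-n}. \tag{7}$$
Fix this $a$. Let $G$ be the event that $\sigma_a\le S_i$ and no near miss with $\ell_i\le a+2r$ precedes $\sigma_a$. This event is determined by the run up to $\sigma_a\wedge S_i$. By (4), (6), and (7), it has probability at least $1-Arb^{1-n}$.

*(d) The jump usually precedes the next near miss.* On $G$, consider the witness of the candidate produced at $\sigma_a$. From then on, its representative satisfies $\ell_i\le a+2r\le\varepsilon_i$ and $-\delta\le h\le\delta+2r$. So the representative either lies in $D'_\delta$ or is a near miss with $\ell_i\le a+2r$. By the definition of $G$, it lies in $D'_\delta$ until the first near miss after $\sigma_a$.

During this period, (3) and Lemma 1 show that each iteration selects a vertex in $D'_\delta$ with $\ell_i\le a+2r+2b\le\varepsilon_i$ with probability at least $\kappa b^{n-1}$. By Lemma 6, it also produces a candidate good for $i+1$ with probability at least $\kappa b^{n-1}$.

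Let $R$ be the first iteration after $\sigma_a$ producing either such a candidate or a near miss. By (5) and Lemma 2, given $G$, we have $\mathbb E[R-\sigma_a]\le Ab^{1-n}$, and iteration $R$ fails to produce a good candidate with probability at most $Arb^{1-n}$.

Set $S_{i+1}=\max\{S_i,R\}$ on $G$, and $S_{i+1}=S_i$ otherwise. Then (4) holds for $i+1$. Taking $i=N$ in (4) completes the proof. ∎

## VI. The Bounds in the Two Examples

We first combine the theorems in Example 2.

**Corollary 1.** Fix $T_m\ge5$ and $\theta\in[0,1)$, and take the instance of Example 2 given by Theorem 1. For all sufficiently small $\delta_s,\delta_{BN}>0$ and $\delta_f\ge0$, we have $F(M)=0$ if and only if $\delta_f\ge\delta_s$. If $\delta_f\le\theta\delta_s$, then
$$F(M)=\Theta\!\left(\min\left\{1,\frac{\delta_s}{\delta_{BN}^{\,n-1}}\right\}\right),$$
with constants independent of the three parameters.

*Proof.* Assumption 1 holds, and the plan $y_0\to w\to q\to y_M$ is regular. Indeed, $y_0\notin C'$, $w\in\operatorname{int}C'$, and the impact at $q$ is perpendicular. Every jump landing near $y_0$ or $q$ lands in $D'$, which gives (R4).

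Apply Theorem 2 with $\varepsilon=\bar\varepsilon$ and use $F(M)\le F(3+\bar\varepsilon)$. This gives the upper bounds. Theorem 1 gives $F(M)>0$ for every $\delta<r$, since $\lambda$ and $\bar\rho$ do not depend on $\theta$. It also gives the stated order, since $(r+b)^{n-1}\le2^{n-1}(r+b^{n-1})$ for $r\le1$. ∎

For instance, let $\delta_{BN}=2\delta_s$ and $\delta_s\to0$. With $\delta_f=\delta_s$, HySST almost surely finds a plan of cost at most $3+O(\delta_s)$. With $\delta_f=0.99\,\delta_s$, it never finds one of cost less than $M$, with probability bounded away from zero. With $\delta_f=0$ and $n\ge3$, the lower limit of this probability is at least $1-\eta$.

The obstruction also appears in the bouncing ball.

**Example 1, revisited.** Let $\delta_f=0$ and $T_m\ge7$, and let the radii be small. The plan that falls, bounces with $u=\sqrt{196.2}-0.8\sqrt{294.3}\approx0.28$, and rises to $(10,0)$ costs less than $5$. It is regular: the ball meets and leaves the surface transversally, jumps preserve height, and no jump lands near the impact state $y$.

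Let $t_1$ be the duration of the first fall, along which $|f|<20$. With probability $p_n\delta_s/(40T_m)$, the first iteration is a flow with duration in $(t_1-\delta_s/40,t_1)$. Its endpoint becomes a witness at distance less than $\delta_s/2$ from $y$. Witnesses are more than $\delta_s$ apart, so every later candidate at $y$ is assigned to this one and discarded as more expensive. The ball then never bounces, and no plan is found. Together with Theorem 2, this gives
$$\frac{p_n\,\delta_s}{40\,T_m}\ \le\ \Pr(\text{no motion plan is ever found})\ \le\ A\,\frac{\delta_s}{\delta_{BN}} .$$
For a fixed small selection radius, the failure probability therefore has exact order $\delta_s$.

## VII. Conclusion

For regular plans and small parameters, HySST is almost surely near-optimal once the inflation reaches the pruning radius, and no smaller inflation suffices in general. When the inflation is at most a fixed fraction of the pruning radius and the maximum propagation time is large enough, the worst-case failure probability has order $\min\{1,\delta_s/\delta_{BN}^{n-1}\}$. The upper bound below the threshold is not proved here for short propagation times, and grazing impacts are not treated.
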